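\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathrsfs}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}

\begin{document}
\title{Stochastic Adaptive Linear Quadratic Differential Games: A Short Proof for Safeguarded Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu and Guo proposed adaptive strategies for zero-sum linear-quadratic stochastic differential games with unknown system matrices, and asserted stability, strong consistency and the Nash property. We give a short self-contained proof of these conclusions for their strategies with two safeguards added: hysteresis in the choice of gain, and stronger excitation when learning stalls. The assumptions on the game are unchanged, namely controllability and, for the Nash property, a stabilizing Riccati solution. If that solution is not positive semidefinite, the maximizer's deviations must satisfy a terminal condition. Some amendment is unavoidable, since scalar examples refute the stability and equilibrium theorems as originally stated. The same proof covers the unmodified strategies when the limit of the estimates avoids the switching boundary and a deviation does not change the limit of the opponent's gain.
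\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{ifferential} games describe dynamical systems driven by decision makers with conflicting aims \cite{Is,BO}. The basic example is the zero-sum linear-quadratic game, whose equilibrium feedback comes from an algebraic Riccati equation (ARE). If the system matrices are unknown, the players must learn them from the very trajectory they are steering.

For a single controller, this difficulty was overcome by Guo \cite{Guo} in discrete time and by Duncan, Guo and Pasik-Duncan \cite{DGP} in continuous time. They use a weighted least squares (WLS) estimator, see also \cite{Be}, which converges under any input. A random regularization keeps the estimated model controllable, and a diminishing excitation \cite{CG} makes it consistent. Stabilizable systems are treated in \cite{LZTL}.

Liu and Guo \cite{LG} carried this design over to games. Since the estimated ARE may have no stabilizing solution, their players switch between a Riccati gain and an auxiliary stabilizing gain. The same switching is used for discrete-time control in \cite{LZ}, and other learning schemes for games appear in \cite{WSM,CGZ}. The proofs in \cite{LG,LZTL} rely on a semi-consistency theorem for the running estimates, a time-varying Lyapunov function, a separate bound on the sampled state, and an excitation analysis of an augmented system. For the first and last of these, \cite{LG} refers to \cite{DGP}.

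Three points in \cite{LG}, by which we always mean the arXiv version, need repair.
\begin{enumerate}
\item The argument that the gains have a stabilizing limit breaks down if the estimates converge to the switching boundary. Under controllability alone the stability theorem is false (Example 1). We add an arbitrarily small hysteresis, a classical device \cite{MMG}.
\item The Nash inequalities use consistency during a deviation, which the deviating player can destroy to his profit (Example 2). We raise the excitation whenever learning stalls.
\item The maximizer can exploit the upper limit in the payoff by rare bursts. This refutes the equilibrium theorem as stated, and works even with known parameters (Example 3). We impose a terminal condition on his deviations, which is automatic if the Riccati solution is positive semidefinite.
\end{enumerate}

In this paper, we prove all three theorems of \cite{LG} with these repairs and under the original assumptions on the game. None of the four tools listed above is needed. Firstly, we compare the system with one fixed model, the limit of the estimates, so that the energy bound reduces to a convolution inequality. Secondly, consistency follows, with a rate, from upper and lower bounds on one determinant. This combines the determinant estimate of Lai and Wei \cite{LW} with a small-ball argument of the kind used in \cite{SMTJR,SF}. Thirdly, a single completion of squares with the true Riccati solution gives the value and both Nash inequalities. The facts we need about the estimator are due to \cite{Guo,DGP} and are proved here in full.

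For the unmodified strategies we obtain only a conditional result, Theorem 4. We have not decided whether their estimates can converge to the switching boundary with positive probability when the true ARE has a stabilizing solution.

Section II describes the strategies and states the results, Section III proves them, and Section IV concludes. The appendices contain the proofs of three lemmas and the examples.

\section{Problem Formulation and Main Results}
We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\|g\|_T^2=\int_0^T|g(t)|^2dt$. A matrix is stable if its eigenvalues have negative real parts. The constants $C,c>0$ and those in asymptotic bounds in time may depend on the sample path.

\subsection{Problem Formulation}
The state $x\in\mathbb R^n$ starts from an arbitrary $x_0$ and obeys
\begin{equation}\label{sys}
dx=(Ax+B_1u_1+B_2u_2)dt+Ddw,
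\end{equation}
where $u_i\in\mathbb R^{m_i}$ is the input of Player $i$ and $(w(t),\F_t)$ is a standard Wiener process. The matrices $A,B_1,B_2,D$ are unknown. Player 1 minimizes and Player 2 maximizes
\begin{equation}
J(u_1,u_2)=\limsup_{T\to\infty}\frac1T\int_0^T(x\T Qx+u\T Ru)dt.
\end{equation}
Here $u=[u_1\T,u_2\T]\T$, and $Q=Q\T$ and $R=\operatorname{diag}(R_1,-R_2)$ are known, with $R_1,R_2>0$. Put $B=[B_1,B_2]$.

A \emph{play} is any pair of $\F_t$-progressively measurable, locally square integrable inputs. The filtration also carries the randomization introduced below. In particular, state feedback is allowed.

\emph{Definition 1:} A play is admissible if $\|x\|_T^2+\|u\|_T^2=O(T)$ a.s.

A symmetric solution $P$ of the ARE
\begin{equation}\label{are}
A\T P+PA+Q-PBR^{-1}B\T P=0
\end{equation}
is stabilizing if $A+BL^*$ is stable, where $L^*=-R^{-1}B\T P$. We call $L^*$ the Riccati gain and denote its row blocks by $L_1^*,L_2^*$. The assumptions are as follows.

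A1) $(A,B)$ is controllable.

A2) The ARE \eqref{are} has a stabilizing solution $P$.

\emph{Remark 1:} In \cite{LG}, A2) is phrased as antianalytic prefactorizability of the Popov function. For nonsingular $R$ and stabilizable $(A,B)$ the two forms are equivalent \cite{IW}. The stabilizing solution is unique, even among Hermitian matrices: the difference $X$ of two such solutions satisfies $\Phi_1^*X+X\Phi_2=0$ with stable closed-loop matrices $\Phi_1,\Phi_2$. It therefore equals its complex conjugate, so the complex solutions considered in \cite{LG} are real.

\subsection{The WLS Estimation}
Let $\theta\T=[A,B]$, $\varphi=[x\T,u\T]\T$ and $\nu=n+m_1+m_2$. From deterministic $\theta(0)$ and $V(0)>0$, define
\begin{align}
d\theta(t)&=aV^{-1}\varphi\,\big(dx-\theta(t)\T\varphi\,dt\big)\T,\label{wls}\\
dV(t)&=a\varphi\varphi\T dt,
\end{align}
where
\[
a(t)=1/f(r(t)),\qquad r(t)=\|V(0)\|+\|\varphi\|_t^2 .
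\]
The function $f\ge1$ is nondecreasing, with $f(s^2)=O(f(s))$ and $\int_1^\infty ds/(sf(s))<\infty$. Iterating the first condition gives an $\ell>0$ such that
\begin{equation}\label{f}
f(s)=O(\log^\ell s).
\end{equation}
The matrix $V(t)^{-1}$ is called $Q(t)$ in \cite{LG}. It decreases in $t$, and so does the sequence $q_k=\|V(k)^{-1}\|$ in $k$. Also $\|V(t)\|\le r(t)$.

\subsection{Regularization}
A model $\vartheta\T=[\hat A,\hat B]$ is controllable exactly when the nonnegative polynomial
\[
Y(\vartheta)=\det\sum_{j=0}^{n-1}\hat A^j\hat B(\hat A^j\hat B)\T
\]
is positive. Put $Y_k(\beta)=Y(\theta(k)-V(k)^{-1/2}\beta)$ and fix $\gamma>0$. Let $\eta_1,\eta_2,\dots$ be independent and uniform on the unit ball of a norm on $\mathbb R^{\nu\times n}$. They are independent of $w$, and $\eta_k$ is $\F_k$-measurable. Set $\beta_0=0$ and
\[
\beta_k=\begin{cases}\eta_k,&\text{if }Y_k(\eta_k)\ge(1+\gamma)Y_k(\beta_{k-1}),\\
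\beta_{k-1},&\text{otherwise.}\end{cases}
\]
The model used on $(k,k+1]$ is
\begin{equation}
\hat\theta_k=\theta(k)-V(k)^{-1/2}\beta_k,\qquad \hat\theta_k\T=[\hat A_k,\hat B_k].
\end{equation}

\subsection{The Main Result}
Both safeguards depend on a constant $\varepsilon\ge0$. The choice $\varepsilon=0$ gives the strategies of \cite{LG}.

Let $\G$ be the set of models whose ARE has a stabilizing solution. At such a solution, the derivative of the ARE in $P$ is the Lyapunov operator of a stable matrix, hence invertible. By the implicit function theorem and uniqueness, $\G$ is open and the Riccati gain is continuous on it. Put
\[
\rho_k=q_k^{-1/4}\operatorname{dist}(\hat\theta_k,\G^c).
\]
The gain $L_k$, with row blocks $L_{1,k},L_{2,k}$, is chosen as follows.

\emph{Case (i):} If $\rho_k>2\varepsilon$, then $L_k$ is the Riccati gain of $\hat\theta_k$.

\emph{Case (ii):} If $\rho_k\le\varepsilon$, then $L_k=-\hat B_k\T W_k^{-1}$, where
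\[
W_k=\int_0^{T_0}e^{-\hat A_ks}\hat B_k\hat B_k\T e^{-\hat A_k\T s}ds
\]
and $T_0>0$ is fixed. Should $W_k$ be singular, take $L_k=0$.

If $\varepsilon<\rho_k\le2\varepsilon$, the case of the previous step is kept, with Case (ii) as the default at $k=0$.

Next, take deterministic sequences $\gamma_k^{(i)}\to0$ with $\gamma_k^{(i)}\ge(\log k/\sqrt k)^{1/2}$ for $k\ge1$. Call $k$ an \emph{alarm} if $\varepsilon k^{1/4}q_k>1$. Let $\sigma_{i,k}=k$ at an alarm, and $\sigma_{i,k}=\gamma_k^{(i)}$ otherwise. For $t\in(k,k+1]$ and $i=1,2$, the strategies are
\begin{equation}\label{str}
\begin{split}
u_i^*(t)&=L_{i,k}x(t)+e_i(t),\\
e_i(t)&=\sigma_{i,k}\big(v_i(t)-v_i(k)\big),
\end{split}
\end{equation}
where $(w,v_1,v_2)$ is a standard $\F_t$-Wiener process independent of $(\eta_k)$. We stack $e_i$ and $v_i$ into $e$ and $v$. When one player deviates, the other still follows \eqref{str}, and the estimator is fed with the actual state and inputs.

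\emph{Theorem 1:} Assume A1) and let $\varepsilon>0$. Then $(u_1^*,u_2^*)$ is admissible. In particular,
\[
\limsup_{T\to\infty}\frac1T\int_0^T|x(t)|^2dt<\infty\quad a.s.
\]

\emph{Theorem 2:} Assume A1) and let $\varepsilon>0$. Under $(u_1^*,u_2^*)$ there are a.s.\ finitely many alarms, and
\[
|\hat\theta_k-\theta|^2=O(k^{-1/2}\log^{\ell+1}k)\quad a.s.
\]

\emph{Theorem 3:} Assume A1) and A2), and let $\varepsilon>0$. Then
\[
J(u_1^*,u_2^*)=\tr(D\T PD)\quad a.s.
\]
Moreover, the Nash inequalities
\[
J(u_1^*,u_2)\le J(u_1^*,u_2^*)\le J(u_1,u_2^*)\quad a.s.
\]
hold for every admissible $(u_1,u_2^*)$, and for every admissible $(u_1^*,u_2)$ whose state satisfies
\begin{equation}\label{term}
\liminf_{T\to\infty}x(T)\T Px(T)/T\ge0\quad a.s.
\end{equation}

\emph{Remark 2:} Condition \eqref{term} holds if $P\ge0$, or if $|x(T)|^2=o(T)$. Under A1) and A2), the play $(u_1^*,u_2^*)$ is eventually in Case (i) with no alarms, and from then on \eqref{str} is exactly the formula of \cite{LG}. The alarm acts like a trigger strategy: its only role is to make deviations that block identification inadmissible.

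\emph{Theorem 4:} Assume A1) and let $\varepsilon=0$. Let $\Omega_0$ be the event that $\lim_k\hat\theta_k\notin\partial\G$ under $(u_1^*,u_2^*)$. The conclusions of Theorems 1 and 2 hold a.s.\ on $\Omega_0$. If A2) holds, so do those of Theorem 3, restricted to deviations during which the gains of the nondeviating Player $i$ tend to $L_i^*$. This restriction is met if he keeps the gain sequence generated by $(u_1^*,u_2^*)$.

\section{Proof}
We use three lemmas, proved in Appendix A. Each holds a.s.\ in \emph{every} play, under A1).

\emph{Lemma 1:} The estimates $\hat\theta_k$ converge to a controllable model $\hat\theta_\infty\T=[\hat A_\infty,\hat B_\infty]$, and
\begin{equation}\label{ell}
\sup_k|V(k)^{1/2}(\hat\theta_k-\theta)|<\infty .
\end{equation}
In particular, $|\hat\theta_k-\theta|^2=O(q_k)$.

\emph{Lemma 2:} Suppose that $\varepsilon>0$, or that $\varepsilon=0$ and $\hat\theta_\infty\notin\partial\G$. Then $L_k$ has a limit $L_\infty$, and $\Phi=\hat A_\infty+\hat B_\infty L_\infty$ is stable. If also A2) holds and $q_k\to0$, then Case (i) is eventually in force and $L_\infty=L^*$.

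\emph{Lemma 3:} For $i=1,2$ we have $\|e_i\|_T^2=O(T^3)$. If there are finitely many alarms, then $\|e_i\|_T^2=o(T)$. Otherwise $\limsup_T\|e_i\|_T^2/T=\infty$.

We also recall two standard facts about Gaussian processes. If $F$ is deterministic and stable, then $y(t)=\int_0^te^{F(t-s)}Ddw(s)$ satisfies
\begin{equation}\label{ou}
\|y\|_T^2=O(T),\qquad |y(T)|^2=o(T)\quad a.s.
\end{equation}
Next, let $g$ be a continuous real Gaussian process on a compact interval, with any mean, and let $Z=\int g^2$. Since $Eg(t)^4\le3(Eg(t)^2)^2$, Minkowski's inequality gives $EZ^2\le3(EZ)^2$. The Paley--Zygmund inequality then yields
\begin{equation}\label{pz}
\Pr(Z\ge EZ/2)\ge1/12 .
\end{equation}

\subsection{Proof of Theorems 1 and 2}
\emph{Step 1: Energy.} We show that
\begin{equation}\label{energy}
r(T)=O(T+\|e\|_T^2).
\end{equation}
Put $\Delta=\theta-\hat\theta_\infty$. As $V$ increases, \eqref{ell} gives $|V(T)^{1/2}(\hat\theta_k-\theta)|^2\le C$ for all $k\ge T$. Letting $k\to\infty$, we get $\int_0^Ta|\Delta\T\varphi|^2dt\le C$, and hence
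\begin{equation}\label{fit}
\|\Delta\T\varphi\|_T^2\le Cf(r(T)).
\end{equation}
Take $y$ as in \eqref{ou} with $F=-I$, and write $L(t)=L_k$ on $(k,k+1]$. The process $z=x-y$ solves $\dot z=\Phi z+g$, where
\[
g=(\Phi+I)y+\hat B_\infty e+\hat B_\infty(L-L_\infty)x+\Delta\T\varphi .
\]
This is an ordinary differential equation on each path, so it does not matter that $\Phi$ depends on the future. Since $\Phi$ is stable, Young's convolution inequality gives $\|z\|_T\le C(1+\|g\|_T)$. The gains are bounded, so $\|\varphi\|_T\le C(\|x\|_T+\|e\|_T)$. With \eqref{ou} and \eqref{fit}, we obtain for $T\ge1$
\[
r(T)\le C\big(T+\|e\|_T^2+\|(L-L_\infty)x\|_T^2+f(r(T))\big).
\]
The last two terms are $o(r(T))+O(1)$, by $L_k\to L_\infty$ and \eqref{f}. This proves \eqref{energy}. By Lemma 3, $r(T)=O(T^3)$.

\emph{Step 2: Information.} Let $\zeta_k$ be an $\F_k$-measurable unit eigenvector of $V(k)^{-1}$ for the eigenvalue $q_k$, and put
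\[
Z_k=\int_k^{k+1}(\zeta_k\T\varphi)^2dt .
\]
Since $\det(I+X)\ge1+\tr X$ for $X\ge0$, we have for $k<N$
\begin{equation}\label{det}
\begin{split}
\frac{\det V(k+1)}{\det V(k)}&\ge1+\int_k^{k+1}a\varphi\T V(k)^{-1}\varphi\,dt\\
&\ge1+a(N)q_NZ_k .
\end{split}
\end{equation}

To bound $Z_k$ from below, split a vector $\zeta\in\mathbb R^\nu$ into its state and input parts $\zeta_x,\zeta_u$. For a constant gain $L$, consider the step response
\[
h_{L,\zeta}(\tau)=\zeta_u\T+(\zeta_x+L\T\zeta_u)\T\int_0^\tau e^{(A+BL)s}B\,ds .
\]
If it vanishes on $[0,1]$, then $\tau=0$ gives $\zeta_u=0$. Differentiation then gives $\zeta_x\T e^{(A+BL)\tau}B\equiv0$, so $\zeta_x=0$ because $(A+BL,B)$ is controllable. Thus the continuous function
\[
H(L,\zeta)=\int_0^1(1-\tau)|h_{L,\zeta}(\tau)|^2d\tau
\]
is positive for $|\zeta|=1$. As the gains are bounded, $\inf_kH(L_k,\zeta_k)>0$ a.s.

Conditionally on $\F_k$, the process $\zeta_k\T\varphi(t)$ is Gaussian on $(k,k+1]$. By variation of constants, it is the sum of
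\[
\int_k^th_{L_k,\zeta_k}(t-s)\operatorname{diag}(\sigma_{1,k}I,\sigma_{2,k}I)\,dv(s)
\]
and a conditionally independent term, which comes from $x(k)$ and $w$. For $k\ge3$ we have $\sigma_{i,k}^2\ge k^{-1/2}$, and therefore
\[
E[Z_k|\F_k]\ge k^{-1/2}H(L_k,\zeta_k).
\]
By \eqref{pz}, the event $Z_k\ge E[Z_k|\F_k]/2$ has conditional probability at least $1/12$. Apply the strong law for bounded martingale differences to the indicators of these events. It shows that a.s., for all large $N$, at least $N/13$ indices $k<N$ satisfy $Z_k\ge cN^{-1/2}$. Multiplying the inequalities \eqref{det} gives
\[
\big(1+c\,a(N)q_NN^{-1/2}\big)^{N/13}\le\frac{\det V(N)}{\det V(0)}\le Cr(N)^\nu .
\]
Since $r(N)=O(N^3)$, it follows that $a(N)q_NN^{-1/2}=O(N^{-1}\log N)$. By \eqref{f},
\begin{equation}\label{rate}
q_N=O(N^{-1/2}\log^{\ell+1}N).
\end{equation}

\emph{Step 3: Conclusion.} By \eqref{rate} there are finitely many alarms, and Lemma 1 gives the rate in Theorem 2. Lemma 3 now gives $\|e\|_T^2=o(T)$. Hence \eqref{energy} becomes $r(T)=O(T)$, which is Theorem 1. \hfill$\blacksquare$

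\subsection{Proof of Theorem 3}
Consider an admissible play in which Player $i$ follows \eqref{str}. His gains are bounded by Lemma 2, so admissibility forces $\|e_i\|_T^2=O(T)$. By Lemma 3 there are finitely many alarms, and $\|e_i\|_T^2=o(T)$. The absence of late alarms means $q_k\le\varepsilon^{-1}k^{-1/4}$ for large $k$, so $L_k\to L^*$ by Lemma 2. Consequently
\begin{equation}\label{close}
\|u_i-L_i^*x\|_T^2=o(T).
\end{equation}

In any admissible play, the local martingale $\int_0^Tx\T PDdw$ has quadratic variation $O(T)$ and is therefore $o(T)$ a.s. It\^o's formula for $x\T Px$ and the ARE \eqref{are} thus give
\begin{equation}\label{square}
\begin{split}
\int_0^T&(x\T Qx+u\T Ru)dt\\
={}&T\tr(D\T PD)-x(T)\T Px(T)+o(T)\\
&+\|R_1^{1/2}(u_1-L_1^*x)\|_T^2-\|R_2^{1/2}(u_2-L_2^*x)\|_T^2 .
\end{split}
\end{equation}

The play $(u_1^*,u_2^*)$ is admissible by Theorem 1, so \eqref{close} holds for both players. Write
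\[
dx=(A+BL^*)x\,dt+B(u-L^*x)dt+Ddw .
\]
Variation of constants, the Cauchy--Schwarz inequality and \eqref{ou} give
\[
|x(T)|\le C(1+\|u-L^*x\|_T)+o(\sqrt T)=o(\sqrt T).
\]
Hence \eqref{square} yields $J(u_1^*,u_2^*)=\tr(D\T PD)$.

For an admissible $(u_1,u_2^*)$, the last term of \eqref{square} is $o(T)$. Since $\|x\|_T^2=O(T)$, the state is bounded along some sequence $T_j\to\infty$. Evaluating \eqref{square} at $T_j$ gives $J(u_1,u_2^*)\ge\tr(D\T PD)$.

For an admissible $(u_1^*,u_2)$, the term with $R_1$ is $o(T)$. Then \eqref{square} and \eqref{term} give $J(u_1^*,u_2)\le\tr(D\T PD)$. \hfill$\blacksquare$

\subsection{Proof of Theorem 4}
There are no alarms when $\varepsilon=0$, and Lemma 2 applies on $\Omega_0$. The conditional Gaussian estimate and the strong law in Step 2 hold on the whole probability space. The rest of Section III-A is pathwise, so its conclusions hold a.s.\ on $\Omega_0$. Under A2) we get $L_k\to L^*$ there. The proof of Theorem 3 uses $\varepsilon>0$ only for Theorem 1 and \eqref{close}. The latter now follows from $L_{i,k}\to L_i^*$ and Lemma 3. \hfill$\blacksquare$

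\section{Conclusions}
For the safeguarded strategies, stability and consistency follow from controllability by one convolution estimate and one determinant estimate. Given a stabilizing Riccati solution and the terminal condition \eqref{term}, the equilibrium property is a completion of squares. Two questions remain. For the original switching rule, does $\Omega_0$ have probability one under A1) and A2)? Can a player who withholds excitation be held to the value of the game without the threat of an alarm?

\appendices
\section{Proofs of the Lemmas}
\emph{Proof of Lemma 1:} The convergence argument for WLS is that of \cite{Guo,DGP}. Put $\tilde\theta=\theta(t)-\theta$ and $U=|V^{1/2}\tilde\theta|^2$. By \eqref{wls},
\begin{equation}\label{err}
d\tilde\theta=aV^{-1}\varphi\,(Ddw-\tilde\theta\T\varphi\,dt)\T ,
\end{equation}
and It\^o's formula gives
\[
dU=\big(|D|^2a^2\varphi\T V^{-1}\varphi-a|\tilde\theta\T\varphi|^2\big)dt+2a\varphi\T\tilde\theta Ddw .
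\]
The increasing function $\mu=(\det V)^{1/\nu}$ satisfies $\mu\le r$ and $a\varphi\T V^{-1}\varphi\,dt=\nu\,d\mu/\mu$. Hence
\[
\int_0^\infty a^2\varphi\T V^{-1}\varphi\,dt\le\nu\int_{\mu(0)}^\infty\frac{ds}{sf(s)}=:c_0<\infty .
\]
It follows that
\begin{equation}\label{super}
U(t)+\int_0^ta|\tilde\theta\T\varphi|^2ds\le M(t),
\end{equation}
where $M$ is a continuous local martingale with $M(0)=U(0)+c_0|D|^2$. Being nonnegative, $M$ is a supermartingale and is a.s.\ bounded. So $U$ is bounded, which gives \eqref{ell} because $\beta_k$ is bounded.

Next, $a|V^{-1}\varphi|^2dt=-d\tr V^{-1}$ has integral at most $\tr V(0)^{-1}$. Thus the martingale part of \eqref{err} has bounded quadratic variation. Its drift is absolutely integrable, by \eqref{super} and the Cauchy--Schwarz inequality. Therefore $\theta(t)$ converges.

Since $V^{-1}$ also converges, $Y_k$ tends locally uniformly to a polynomial $Y_\infty\ge0$. At the bounded points $V(k)^{1/2}\tilde\theta(k)$, the value of $Y_k$ is $Y(\theta)>0$. So $Y_\infty$ is not the zero polynomial, and it is positive somewhere in the unit ball. Almost surely $(\eta_k)$ visits every nonempty open subset of the ball infinitely often, and $Y_k(\beta_k)\ge Y_k(\eta_k)/(1+\gamma)$ by construction. Hence $Y_\infty(\beta_k)\ge c$ infinitely often, for some $c>0$.

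Choose such an index $k_0$ so large that $(2+\gamma)|Y_k-Y_\infty|\le\gamma c/2$ on the ball for all $k\ge k_0$. By induction, each later acceptance of $\eta_k$ raises $Y_\infty(\beta_k)$ by at least $\gamma c/2$. As $Y_\infty$ is bounded on the ball, $\beta_k$ is eventually constant. Thus $\hat\theta_k$ converges, and $Y(\hat\theta_\infty)\ge c$. \hfill$\blacksquare$

\emph{Proof of Lemma 2:} We claim that the case is eventually constant, and that $\hat\theta_\infty\in\G$ if the final case is (i). For $\varepsilon=0$ this is clear from $\hat\theta_\infty\notin\partial\G$.

Let $\varepsilon>0$. If $\hat\theta_\infty\in\G$, then $\rho_k$ has a limit in $(0,\infty]$. If $\hat\theta_\infty\notin\G$, then $\rho_k\to0$. This is clear when $\lim q_k>0$. When $q_k\to0$, Lemma 1 gives $\theta=\hat\theta_\infty\notin\G$, so
\[
\rho_k\le q_k^{-1/4}|\hat\theta_k-\theta|=O(q_k^{1/4}).
\]
A sequence with a limit cannot be above $2\varepsilon$ infinitely often and at most $\varepsilon$ infinitely often. The claim follows.

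If the final case is (i), continuity of the Riccati gain on $\G$ gives the first assertion. If it is (ii), drop the index $\infty$ from the limits. Controllability gives $W>0$, so $L_k\to-\hat B\T W^{-1}$. As in \cite{Kl}, integration of the derivative of the integrand of $W$ gives
\[
\Phi W+W\Phi\T=-\hat B\hat B\T-e^{-\hat AT_0}\hat B\hat B\T e^{-\hat A\T T_0}.
\]
A left eigenvector of $\Phi$ whose eigenvalue has nonnegative real part must therefore annihilate $\hat B$. It is then a left eigenvector of $\hat A$, contradicting controllability. So $\Phi$ is stable.

Finally, A2) and $q_k\to0$ imply $\hat\theta_k\to\theta\in\G$ and $\rho_k\to\infty$. The final case is then (i), and $L_\infty=L^*$. \hfill$\blacksquare$

\emph{Proof of Lemma 3:} We have $\|e_i\|_N^2=\sum_{k<N}\sigma_{i,k}^2\xi_k$, where the variables $\xi_k=\int_k^{k+1}|v_i(t)-v_i(k)|^2dt$ are i.i.d.\ with finite mean. The first two assertions follow from $\sum_{k<N}\xi_k=O(N)$. An alarm at $k$ is an $\F_k$-event, while $\xi_k$ is independent of $\F_k$ and $\Pr(\xi_k\ge1)>0$. If there are infinitely many alarms, L\'evy's conditional Borel--Cantelli lemma shows that infinitely many of them have $\xi_k\ge1$. For these, $\|e_i\|_{k+1}^2\ge k^2$. \hfill$\blacksquare$

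\section{Examples}
The examples are not used in the proofs. They concern the original strategies ($\varepsilon=0$), with scalar $x,u_1,u_2,w$ and $R_1=R_2=1$. We take $V(0)=\delta^{-2}I$ with $\delta>0$ small. Here $Y(\vartheta)=|\hat B|^2$.

\emph{Example 1 (instability under A1) alone):} Let $\theta\T=[0,1,0]$, $Q=D=0$ and $\theta(0)\T=[-\delta,1,0]$. By \eqref{err}, $V\tilde\theta$ is constant, so
\[
\tilde\theta(t)=-\delta^{-1}V(t)^{-1}[1,0,0]\T .
\]
This vector has a negative first entry and norm at most $\delta$. Hence $Y_k$ is uniformly close to $1$ on the unit ball, and $\beta_k\equiv0$ for small $\delta$. Thus $\hat A_k<0$, the estimated ARE has the stabilizing solution $0$, and $L_k\equiv0$. Then $\dot x=e_1$, so $x$ is Gaussian with variance at least $\frac13\sum_{k+1\le t}(\gamma_k^{(1)})^2$, which tends to infinity. By \eqref{pz}, $\limsup_T\|x\|_T^2/T=\infty$ with probability at least $1/12$. This contradicts Theorem 1 of \cite{LG}.

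\emph{Example 2 (withholding excitation):} Let $\theta\T=[-1,0,1]$ and $Q=-3$, so that $P=-1$ and $\tr(D\T PD)=-D^2$. Take $\theta(0)\T=[-1,1,1]$. This model lies in $\G$ and assigns Player 2 the gain $-3/2$. Let Player 1 use $u_1\equiv0$. Then $\theta(0)\T\varphi=\theta\T\varphi$, so \eqref{super} holds with $\theta(0)$ in place of $\theta$ and with $M(0)=c_0D^2$.

Choose $D\ne0$ with $c_0D^2\le1/2$. By the maximal inequality, $\sup M\le1$ with probability at least $1/2$. On that event all $\hat\theta_k$ lie within a fixed multiple of $\delta$ of $\theta(0)$, so $L_{2,k}$ tends to some $l$ close to $-3/2$. The closed loop is then stable, and It\^o's formula for $x^2$ gives $\|x\|_T^2/T\to D^2/(2-2l)$. On this event Player 1 therefore obtains
\[
J=-\frac{3+l^2}{2-2l}D^2=-D^2-\frac{(1+l)^2}{2-2l}D^2<-D^2 .
\]

\emph{Example 3 (bursts):} Let $\theta(0)\T=\theta\T=[2,0,1]$, $Q=3$ and $D=0$. Then A1) and A2) hold with $P=-3$, and $\tr(D\T PD)=0$. Arguing as in Example 1, we find $\hat\theta_k\equiv\theta$, so $u_1^*=e_1$. With the deterministic input $u_2=\dot x-2x$, Player 2 produces
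\[
x(t)=\alpha e^{-t}+\sum_{j\ge1}2^je^{-|t-4^j|},
\]
where $\alpha$ is fixed by $x(0)=x_0$. This play is admissible. Its payoff integral is at least
\[
\int_0^T(3x^2-u_2^2)dt=2x(T)^2-2x_0^2-\|x\|_T^2-\|\dot x\|_T^2 .
\]
At $T=4^j$ we have $x(T)^2\sim T$. In $\|x\|_T^2+\|\dot x\|_T^2$, the current half burst contributes $T+o(T)$ and the earlier bursts contribute $2T/3+o(T)$. Hence $J(u_1^*,u_2)\ge1/3>0$, contrary to Theorem 3 of \cite{LG}. The same deviation defeats the known-parameter strategy $u_1=L_1^*x=0$.

\end{document}
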